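# Global Convergence of the Physarum Dynamics for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Physarum (slime mold) dynamics for semidefinite programs with a positive definite cost. Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi conjectured that it stays positive definite and converges to the optimum whenever the starting point dominates a feasible matrix. We prove this for every feasible program and every positive definite start, without constraint qualifications or genericity. The limit has maximal rank among the optimal solutions, the objective error is $o(1/t)$, and the multipliers become dual optimal. The analysis writes the dynamics as a diverging flow on a matrix factorization. A dual certificate is obtained by dividing the integrated multipliers by the logarithm of the growth, following the analysis of softmax attention by Sheen, Chen, Wang and Zhou. Their argument needs the matrices to be aligned at initialization. We show that here a sufficient form of alignment always develops by itself.

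## 1 Introduction

The slime mold *Physarum polycephalum* finds short paths by reinforcing the tubes that carry the most flow. The differential equation modeling this behavior [TKN07] solves shortest path problems [BMV12], and its directed version solves every feasible linear program with positive costs [JZ12, SV16].

Gao et al. [GKKMS21] extended the dynamics to semidefinite programs (SDPs)

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_\ell,X\rangle=b_\ell\ \ \forall \ell,\qquad X\succeq0,\tag{SDP}$$

with $C\succ0$. Their *first ansatz*, which reduces to the classical dynamics for diagonal data, is

$$\dot X=\tfrac12\big(C^{-1}PX+XPC^{-1}\big)-X,\qquad P=\sum_\ell p_\ell A_\ell.\tag{1}$$

The multipliers $p$ are determined by requiring $\dot X+X$ to satisfy the linear constraints. Conjecture 4.10 of [GKKMS21] states that if $X(0)\succ F$ for some feasible $F$, then $X(t)$ stays positive definite and converges to the optimum. Both parts have remained open. The multipliers are not controlled near the boundary of the cone, and the entropy potential used for linear programs fails for noncommuting matrices.

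Our approach comes from attention models. Sheen et al. [SCWZ24] showed that gradient flow on key and query matrices minimizes the nuclear norm of their product. They use an alignment property to decouple the flow into scalar multiplicative equations. They then integrate these equations and divide by the logarithm of the margin, which gives approximate KKT multipliers. We carry out this plan for (1), with $e^t$ in the role of the margin.

**Theorem 1 (Informal).** *For every feasible SDP with positive definite cost and every $X(0)\succ0$, the dynamics (1) stays positive definite and converges to an optimal solution.*

**Main contributions.**

1. We prove the conjecture of [GKKMS21] and remove its condition on the starting point.
2. We show that the limit lies in the relative interior of the optimal set, that the objective error is $o(1/t)$, and that the multipliers certify optimality.
3. We derive alignment from the dynamics: the eigenvectors of $P(t)$ eventually rotate through only a finite total angle. As a consequence, a factorized Gauss–Newton flow minimizes the nuclear norm for arbitrary, noncommuting measurements.

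## 2 Related work

**Physarum dynamics.** Convergence for networks and linear programs is studied in [IJNT11, BMV12, JZ12, SV16], where time averages of the potentials already serve as dual variables. For SDPs, the strongest results we know are in [GKKMS21]. They prove that (1) stays positive definite if $X(0)$ and a positive multiple of $C^{-1}$ are both feasible. They obtain optimality if, in addition, all equilibria are positive definite, a situation in which the objective is constant on the feasible set. They also prove convergence for a different dynamics that follows a central path.

**Implicit regularization and matrix factorization.** Nuclear norm bias is known for commuting measurements [GWBNS17], under assumed convergence of the gradient direction [GLSS18], and for aligned data and initialization [SCWZ24]. For the square loss it can fail [LLL21]. The first three works assume the control of eigenvectors that we have to prove.

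**Oscillation of gradient trajectories.** Our alignment lemma rests on the fact that semialgebraic gradient trajectories do not oscillate. This is a semialgebraic form of Moussu's non-oscillation conjecture, known in low-dimensional cases [San98, GS13]; see also [KMP00, DJK26]. We know of no published statement that covers our setting, so the appendix contains a proof. It uses the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [ADH17, ADH24].

## 3 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\mathcal A(X)=(\langle A_\ell,X\rangle)_\ell$, where the $A_\ell$ are symmetric $n\times n$ matrices, and let $\mathcal A^*p=\sum_\ell p_\ell A_\ell$.

### 3.1 The program and the dynamics

We assume that (SDP) is feasible and denote its value by $\mathrm{opt}$. The value is attained because $C\succ0$.

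The substitutions $X\mapsto C^{1/2}XC^{1/2}$ and $A_\ell\mapsto C^{-1/2}A_\ell C^{-1/2}$ reduce both (SDP) and (1) to $C=I$. Deleting redundant constraints does not change $P$, so we take the $A_\ell$ linearly independent. If $b=0$, then $X(t)=e^{-t}X(0)$ tends to the optimum, so we take $b\ne0$. The dynamics is now

$$\dot X=\tfrac12(PX+XP)-X,\qquad P=\mathcal A^*p,\qquad \mathcal A\big(\tfrac12(PX+XP)\big)=b.\tag{2}$$

For $X\succ0$, the last equation is a positive definite linear system for $p$. Thus $p$ is a rational function of $X$, smooth on the open cone.

Fix $X_0=X(0)\succ0$, and let $[0,T)$ be the maximal interval on which a positive definite solution exists. Then

$$\mathcal A(X(t))=b+e^{-t}(\mathcal A(X_0)-b).\tag{3}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$. The dual program maximizes $b^\top p$ subject to $\lambda_1\le1$.

### 3.2 Reparametrization as a gradient flow

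We have $X=UU^\top$, where

$$\dot U=\tfrac12(P-I)U,\qquad U(0)=X_0^{1/2}.\tag{4}$$

Let $\mathcal M$ be the set of invertible matrices $R$ such that $\mathcal A(RR^\top)=\mathcal A(X_0)+sb$ for some real $s=s(R)$.

**Lemma 1.** *The set $\mathcal M$ is a smooth semialgebraic manifold. The curve $R(t)=e^{t/2}U(t)$ lies in $\mathcal M$ and has $s(R(t))=e^t-1$. Its velocity is a positive multiple of the gradient $\nabla_{\mathcal M}s$.*

The closure of $\mathcal M$ may be singular, and we make no assumption about its singularities.

## 4 Main results for aligned trajectories

We first isolate the property that makes the certificate work. Section 5 shows that it always holds.

**Definition 1 (Asymptotic alignment).** A trajectory is *asymptotically aligned* if the following hold on some interval $[t_0,T)$.

1. $P=O\,\mathrm{Diag}(\lambda_1,\dots,\lambda_n)\,O^\top$ for a $C^1$ curve of orthogonal matrices with $\int_{t_0}^T\|\dot O\|<\infty$.
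2. The entries of $U$ and $P$, the eigenvalues $\lambda_j$, and the functions $\operatorname{tr}X$ and $b^\top p$ are monotone.

The next lemma takes the place of the explicit exponential formula available for diagonal matrices.

**Lemma 2.** *Along an asymptotically aligned trajectory there is a constant $c$ such that*

$$\int_0^t(\lambda_1-1)\le\log\operatorname{tr}X(t)+c\qquad(0\le t<T).\tag{5}$$

Equation (4) alone does not give this bound. For example, $P=\mathrm{Diag}(1+\sin t,1-\sin t)$ keeps $U$ bounded while the left side of (5) diverges.

**Theorem 2.** *An asymptotically aligned trajectory has the following properties.*

- **(a)** *$T=\infty$.*
- **(b)** *$X(t)$ converges to an optimal solution $X_\infty$, and $|\operatorname{tr}X(t)-\mathrm{opt}|=o(1/t)$.*
- **(c)** *$\lambda_1\to1$ and $b^\top p\to\mathrm{opt}$. The average $\bar p(t)=\frac1t\int_0^tp$ satisfies*
$$\mathcal A^*\bar p\preceq(1+O(1/t))I,\qquad b^\top\bar p\ge\mathrm{opt}-O(1/t).$$
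*If (SDP) has a positive definite feasible point, then $p(t)$ converges to a dual optimum.*
- **(d)** *The range of $X_\infty$ contains the range of every optimal solution. In particular, $X_\infty$ lies in the relative interior of the optimal set.*

The proof is in Appendix A.3.

*Proof sketch of Theorem 2.* Differentiating the trace gives $2\frac d{dt}\operatorname{tr}X\le b^\top p-\operatorname{tr}X$. Pairing $P$ with an optimal solution gives $b^\top p\le\mathrm{opt}\cdot\lambda_1$. By (5), the average of $\lambda_1$ is at most one, up to a logarithmic term. This bounds $\int(\operatorname{tr}X-\mathrm{opt})$ and also excludes a breakdown in finite time. The vector $\bar p$ is the counterpart of the multiplier in [SCWZ24], since $t$ is the logarithm of the growth of $RR^\top=e^tX$.

## 5 Main results for general trajectories

The following tool is proved in Appendices A.4–A.7.

**Proposition 1.** *Let $M\subset\mathbb R^N$ be a smooth semialgebraic submanifold and let $f:M\to\mathbb R$ be smooth and semialgebraic. Let $x:[0,T)\to M$ satisfy $\dot x=-\kappa(t)\nabla_Mf(x)$, with $\kappa>0$ continuous. Then every semialgebraic function of $x(t)$ is $C^1$ and monotone on some interval $[t_0,T)$.*

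**Theorem 3.** *For every feasible (SDP) with $C\succ0$ and every $X(0)\succ0$, the trajectory of (1) is asymptotically aligned in the coordinates of Section 3.1. Hence all conclusions of Theorem 2 hold, and Conjecture 4.10 of [GKKMS21] is true.*

*Proof.* By Lemma 1, Proposition 1 applies to $R(t)$. The matrix $U=R/\sqrt{1+s(R)}$ is a semialgebraic function of $R$, and so are $X$, $p$ and the $\lambda_j$. This gives condition 2.

By semialgebraic choice, an ordered orthonormal eigenbasis $O$ can be selected as a semialgebraic function of $P$. Its entries are bounded, and near $T$ they are $C^1$ and monotone. Their total variation there is finite, which gives condition 1. ∎

Returning to products of two matrices gives the following consequence.

**Corollary 1.** *Let $B_\ell\in\mathbb R^{d_1\times d_2}$ be linearly independent, and let $N=\binom KQ$ initially have full row rank $d_1+d_2$. Move $N$ with the velocity of least Frobenius norm satisfying $\frac d{ds}\langle B_\ell,KQ^\top\rangle=b_\ell$ for all $\ell$. Then the flow exists for all $s\ge0$, and $KQ^\top/s$ converges to a solution of*

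$$\min\|W\|_*\quad\text{s.t.}\quad\langle B_\ell,W\rangle=b_\ell\ \ \forall\ell.$$

*Proof.* Take $A_\ell=\frac12\begin{pmatrix}0&B_\ell\\B_\ell^\top&0\end{pmatrix}$. The least-norm velocity is $\frac12P(NN^\top)N$, where $P(\cdot)$ is defined by (2) and is homogeneous of degree $-1$. Hence $X=NN^\top/(1+s)$ solves (2) in the time $t=\log(1+s)$. The least trace of a positive semidefinite matrix with off-diagonal block $W$ is $2\|W\|_*$. Apply Theorem 3. ∎

## 6 Conclusion and future work

The Physarum dynamics solves every feasible SDP with positive definite cost, from every positive definite start. Its gradient structure forces the alignment that the integrated dual certificate needs.

Our constants depend on the trajectory and are not effective. It would be useful to bound them in terms of the data, and to obtain iteration bounds for the discretizations in [GKKMS21].

## A Appendix

### A.1 Proof of Lemma 1

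The map $R\mapsto\mathcal A(RR^\top)$ is a submersion on invertible matrices, and $\mathcal M$ is the preimage of a line. By (3), $R(t)\in\mathcal M$ and $s=e^t-1$. By (4), $\dot R=\frac12PR$.

A tangent vector $V$ with $ds(V)=0$ satisfies $\mathcal A(VR^\top+RV^\top)=0$, and hence $\langle V,PR\rangle=0$. So the tangent vector $\dot R$ is orthogonal to $\ker ds$. Since $ds(\dot R)=e^t>0$, the claim follows. ∎

### A.2 Proof of Lemma 2

We use the method of Levinson [Lev48]. Let $\Lambda=\mathrm{Diag}(\lambda_j)$ and $Z=O^\top U$. The matrix $\Omega=\dot O^\top O$ is skew-symmetric, and

$$\dot Z=\big(\tfrac12(\Lambda-I)+\Omega\big)Z.\tag{6}$$

Choose $t_1$ with $\int_{t_1}^T\|\Omega\|\le\frac12$, and choose $v$ with $Z(t_1)v=e_1$. Set $z=\exp\big(-\frac12\int_{t_1}^t(\lambda_1-1)\big)Zv$. Then

$$\dot z=\big(\tfrac12(\Lambda-\lambda_1I)+\Omega\big)z.$$

Thus $|z|\le1$. The first coordinate satisfies $|\dot z_1|\le\|\Omega\|$, so $z_1\ge\frac12$. It follows that

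$$|v|^2\operatorname{tr}X\ge|Zv|^2\ge\tfrac14\exp\int_{t_1}^t(\lambda_1-1).$$

This proves (5) for $t\ge t_1$. Enlarge $c$ to cover $[0,t_1]$. ∎

### A.3 Proof of Theorem 2

Let $X^*$ be any optimal solution. By (2),

$$0<\operatorname{tr}(P^2X)=b^\top p=\langle P,X^*\rangle\le\mathrm{opt}\cdot\lambda_1.\tag{7}$$

Also $2\frac d{dt}\operatorname{tr}X=b^\top p-\operatorname{tr}X-\operatorname{tr}((I-P)^2X)$. Integrating and using (5) gives

$$2\operatorname{tr}X(t)-2\operatorname{tr}X_0+\int_0^t(\operatorname{tr}X-\mathrm{opt})\le\int_0^t(b^\top p-\mathrm{opt})\le\mathrm{opt}\cdot(\log\operatorname{tr}X(t)+c).\tag{8}$$

**Part (a).** Suppose $T<\infty$. By (8), $\operatorname{tr}X$ is bounded. By (5) and (7), $\lambda_1$ is positive and integrable on $[0,T)$.

By (3), the matrix $F=(1-e^{-t})X^*+e^{-t}X_0$ satisfies $\mathcal A(F)=\mathcal A(X)$. Hence $\langle P,F\rangle=\langle P,X\rangle=\operatorname{tr}X+\frac d{dt}\operatorname{tr}X$. Therefore

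$$e^{-T}\lambda_{\min}(X_0)(\lambda_1-\lambda_n)\le\langle\lambda_1I-P,F\rangle\le\lambda_1\operatorname{tr}F-\tfrac d{dt}\operatorname{tr}X.$$

So $\int_0^T\|P\|<\infty$. By (4), $U$ has an invertible limit at $T$. The solution then extends past $T$, a contradiction.

**Part (b).** The function $2y-\mathrm{opt}\cdot\log y$ is bounded below on $y>0$. By (8), $\int_0^t(\operatorname{tr}X-\mathrm{opt})$ is bounded above. Since $\operatorname{tr}X$ is eventually monotone, its limit is at most $\mathrm{opt}$. Thus $U$ is bounded, and its monotone entries converge to those of a matrix $U_\infty$. The limit $X_\infty=U_\infty U_\infty^\top$ is feasible by (3), hence optimal.

For $\epsilon\in[0,1]$, let $\nu(\epsilon)$ be the optimal value with right-hand side $b+\epsilon(\mathcal A(X_0)-b)$. This function is semialgebraic. It is lower semicontinuous at $0$ by compactness, and $\nu(\epsilon)\le(1-\epsilon)\mathrm{opt}+\epsilon\operatorname{tr}X_0$. Hence $\nu(\epsilon)-\mathrm{opt}=O(\epsilon^\alpha)$ for some $\alpha>0$.

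Since $\operatorname{tr}X(t)\ge\nu(e^{-t})$, the negative part of $\operatorname{tr}X-\mathrm{opt}$ is integrable. So $\operatorname{tr}X-\mathrm{opt}$ is integrable and eventually monotone, and is therefore $o(1/t)$.

**Part (c).** We now know that $\int_0^t(\lambda_1-1)$ is bounded above and $\int_0^t(b^\top p-\mathrm{opt})$ is bounded. This gives both bounds on $\bar p$. By monotonicity, $\lim\lambda_1\le1$ and $\lim b^\top p\ge\mathrm{opt}$. By (7), both are equalities.

If $F\succ0$ is feasible, then $\langle\lambda_1I-P,F\rangle=\lambda_1\operatorname{tr}F-b^\top p$ is bounded. So $P$ is bounded and converges.

**Part (d).** Let $o_j$ be the columns of $O$, with limits $o_j^\infty$. Each $\sigma_j=1-\lambda_j$ eventually has constant sign, and $\int_0^t\sigma_j$ is bounded below. Let $J$ be the set of $j$ for which $\sigma_j$ is integrable. For $j\notin J$, $\sigma_j$ is eventually positive and has infinite integral.

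The integral of

$$\sum_j\sigma_j\,o_j^\top X^*o_j=\mathrm{opt}-b^\top p$$

is bounded. Hence $X^*o_j^\infty=0$ for $j\notin J$. It remains to show that $o_j^\infty\in\operatorname{range}U_\infty$ for $j\in J$.

For large $t$, write (6) as $\dot Z=(E-\Sigma)Z$. Here $E$ is integrable, and $\Sigma\succeq0$ is diagonal and vanishes on $J$. Choose $t_1$ with $\int_{t_1}^\infty\|E\|\le\epsilon$, and choose $v$ with $Z(t_1)v=e_j$. For $t\ge t_1$,

$$|Zv|\le e^\epsilon,\qquad (Zv)_j\ge1-\epsilon e^\epsilon.$$

So $|U_\infty v-o_j^\infty|=O(\sqrt\epsilon)$. Since the range is closed, letting $\epsilon\to0$ finishes the proof. ∎

### A.4 Hardy fields and cuts

The rest of the appendix proves Proposition 1, with its own notation. The plan is to observe the trajectory in a moving frame $\eta=(x-c)/\rho$. We show that a bounded $\eta$ converges in every sufficiently regular frame. We then show that an oscillating trajectory would admit such a frame in which $\eta$ is bounded and does not converge.

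Functions of $t$ are treated as germs at $+\infty$. A *Hardy field* is a field of germs closed under differentiation. Its elements are eventually monotone, of constant sign, and $C^k$ for each $k$. Its bounded elements have integrable derivatives, and each integrable element is little-$o$ of each nonintegrable one. We write $a^\dagger=a'/a$.

Every Hardy field lies in a maximal one $H$. Such an $H$ contains $\mathbb R(t)$, is real closed, and is closed under exponentials and primitives. In particular, $\dagger:H^{>0}\to H$ is onto. Moreover, $H$ is $\omega$-free and newtonian [ADH24]. These last two properties enter only in Lemma 3.

A *cut* is a partition $H=A\cup B$ with $A<B$. A germ $u$ *realizes* it over $K\subset H$ if it eventually exceeds each element of $A\cap K$ and is eventually below each element of $B\cap K$. We distinguish two kinds of cut.

- It is *narrow* if for each $z\in H$ there is $h(z)\in H\setminus\{0\}$ such that $z+(1\pm\epsilon)h(z)$ lie on opposite sides for every real $\epsilon>0$.
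- It is *wide* if $0\in A$ and $B$ is invariant under multiplication by positive reals.

A cut that is not narrow becomes wide under some map $a\mapsto\pm(a-z)$. To see this, take $z$ admitting no $h(z)$, and choose the sign that puts $0$ on the lower side. If the positive real multiples of some element met both sides, the supremum of the coefficients on the lower side would provide $h(z)$.

Fix a smooth step function $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *cutoff* is a function $\chi(y)=s\,\theta(y-\alpha)\theta(\beta-y)$ with $s\in[0,1]$ and $\alpha<\beta\le\infty$. Derivatives of each order are bounded uniformly over all cutoffs.

**Lemma 3.** *Let $(A,B)$ be narrow and let $Q\ne0$ be a differential polynomial over $H$. There are $a\in A$, $b\in B$, $q_Q\in H\setminus\{0\}$ and a nonintegrable $\phi_0\in H^{>0}$ with the following property. If $h,k\in H$ lie in $[a,b]$, and $\ell$ is a primitive of a nonintegrable $\phi\in H$ with $0<\phi\le\phi_0$, then*

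$$Q\big(h+\chi(\ell)(k-h)\big)/q_Q\to1\qquad(t\to\infty),$$

*uniformly over cutoffs $\chi$.*

*Proof.* The valuation balls $\{y:y-z=O(h(z))\}$ are nested. They have empty intersection, because the ball at $z+h(z)$ omits $z$. We use three results of [ADH17].

- Corollary 11.4.10 gives a spherically complete immediate asymptotic extension of $H$. It contains an element $\hat z$ in all these balls, so $\hat z-z\sim h(z)$ for all $z\in H$.
- Lemma 11.4.8 says that if a nonzero differential polynomial vanishes at $(H,\hat z)$, then $H$ has a proper immediate differentially algebraic asymptotic extension.
- Theorem 14.0.2 says that an $\omega$-free newtonian field with divisible value group has no such extension.

So $Q$ does not vanish at $(H,\hat z)$. By the definition of vanishing [ADH17, §11.4], there is $z\in H$ such that $Q(z+gY)$ has Newton degree zero for $g=h(z)$. Explicitly [ADH17, §11.1], for all sufficiently small nonintegrable $\phi>0$ and $\delta=\phi^{-1}d/dt$,

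$$Q(z+gY)=Q(z)\big(1+E(Y,\delta Y,\delta^2Y,\dots)\big),$$

where $Q(z)\ne0$ and the coefficients of the polynomial $E$ tend to zero.

Take $a=z-2|g|$, $b=z+2|g|$ and $q_Q=Q(z)$. We have $\delta\ell=1$, and $\delta$ preserves boundedness in $H$. Hence $Y=(h-z)/g+\chi(\ell)(k-h)/g$ has uniformly bounded $\delta$-derivatives of each order. ∎

We use the lemma for gluing, in the spirit of [ADH23, §§3–4]. Let $K\subset H$ be a countable Hardy subfield, and list its nonzero differential polynomials as $Q_1,Q_2,\dots$. Choose nested intervals $I_i=[a_i,b_i]$ around the cut, and functions $\ell_i$, that serve $Q_1,\dots,Q_i$.

A *patchwork* is a function $w$ built in stages. Stage $i$ consists of finitely many successive moves $h+\chi(\ell_i)(k-h)$ with $h,k\in I_i$. It starts so late that these germs are $C^i$ and the ratios in Lemma 3 for $Q_1,\dots,Q_i$ are within $1/i$ of one. Every patchwork satisfies

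$$Q(w)\sim q_Q\quad\text{for every nonzero differential polynomial }Q\text{ over }K.\tag{9}$$

In particular, $K$ and $w$ generate a Hardy field.

**Lemma 4.** *Suppose a continuous germ $y$ realizes a narrow cut over $H$, and $K\subset H$ is a countable Hardy subfield. Then some Hardy field extending $K$ contains a germ $w$ with $w(t)=y(t)$ at arbitrarily large times.*

*Proof.* In stage $i$, let $w$ follow $a_i$ until $a_i<y$, and then move to $b_i$ and follow it until $b_i>y$. Apply the intermediate value theorem. ∎

### A.5 Finite length in a moving frame

Assume $\dot x=-\kappa\nabla_Mf(x)$ for all large $t$, with $\kappa=1$ or $\kappa=t^{-2}$. Let $K$ be a Hardy field containing $t$ and the real coefficients defining $M$ and $f$. Call a positive $C^4$ germ $\rho$ *tame over $K$* if each polynomial in $\rho,\dots,\rho^{(4)}$ over $K$ eventually has constant sign, zero being allowed.

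**Lemma 5.** *If $c\in K^N$, $\rho$ is tame over $K$, and $\eta=(x-c)/\rho$ is bounded, then $\eta$ converges.*

The proof adapts the length estimates of [Kur98, DD17].

*Proof.* **Step 1: fields of germs.** For $j\le4$, let $F_j$ consist of the germs obtained by applying $\mathbb Q$-semialgebraic functions to $\rho,\dots,\rho^{(j)}$ and finitely many elements of $K$. By tameness and quantifier elimination, $F_j$ is a real closed field. A first-order statement holds in $F_j$ exactly when it holds over $\mathbb R$ for all large $t$.

The tuple of arguments eventually stays in one cell of any given $C^1$ cell decomposition over $\mathbb Q$. So for $j\le3$, elements of $F_j$ are $C^1$ with derivatives in $F_{j+1}$. Bounded elements of $F_j$ are therefore monotone and have integrable derivatives. We use standard semialgebraic geometry over these fields [BCR98]. Throughout, "bounded" means bounded by a real constant.

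We will use the following observation.

> $(\star)$ If an $F_j$-definable function $\Theta\ge0$ takes an integrable value at every $F_j$-point, then it has an integrable upper bound in $F_j$.

Indeed, its values are below $1$, so its supremum exists in $F_j$, and some value is at least half of the supremum.

**Step 2: the equation in the frame.** On $M_t=(M-c)/\rho$, define

$$g_t(\xi)=\frac{\kappa f(c+\rho\xi)}{\rho^2}+\frac{\langle\dot c,\xi\rangle}\rho+\frac{\rho^\dagger|\xi|^2}2,\qquad V_t(\xi)=-\frac{\kappa\nabla_Mf(c+\rho\xi)+\dot c}\rho-\rho^\dagger\xi.$$

Let $\nabla$ denote the gradient on $M_t$. Then $\dot\eta=V(\eta)$, and the tangential part of $V$ is $-\nabla g$. Let $Z$ be the part of $M_t$ in a fixed ball containing $\eta$. These objects are all $F_1$-definable.

Let $\xi$ be an $F_j$-point of $Z$, with $j\le3$. Then $\dot\xi$ is integrable. Since $c+\rho\xi$ stays in $M$, the vector $V(\xi)-\dot\xi$ is tangent to $M_t$. So the normal part of $V(\xi)$ is integrable, and $(\star)$ gives an integrable $e_0$ with

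$$|\dot\eta|\le|\nabla g(\eta)|+e_0.\tag{10}$$

Now let $\Psi$ be $F_j$-definable with $j\in\{1,2\}$, jointly $C^1$ in time and position, and bounded on an $F_j$-definable set $Z'\subset Z$. Let $L\Psi$ be its total derivative along the flow, which is $F_{j+1}$-definable. At an $F_{j+1}$-point $\xi$ of $Z'$, the chain rule gives

$$L\Psi(\xi)=(\Psi(\xi))'+\langle\nabla\Psi,V-\dot\xi\rangle=(\Psi(\xi))'-\langle\nabla\Psi,\nabla g+\dot\xi\rangle.$$

Both $(\Psi(\xi))'$ and $\dot\xi$ are integrable. By $(\star)$, there is an integrable $e\in F_{j+1}$ such that

$$|L\Psi+\langle\nabla\Psi,\nabla g\rangle|\le e\,(1+|\nabla\Psi|)\quad\text{on }Z'.\tag{11}$$

**Step 3: levels where the gradient is large.** For $s\in g(Z)$, let $\vartheta(s)$ be the infimum of $|\nabla g|$ on $Z\cap\{g=s\}$. Choose $\gamma(s)$ in this level set, definably over $F_1$, with $|\nabla g(\gamma(s))|\le\vartheta(s)+t^{-2}$.

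Partition $g(Z)$ into finitely many points and open intervals $J$ on which $\gamma$ is jointly $C^1$ in $(t,s)$ and has coordinates monotone in $s$. On each $J$, put $\psi=2\sum_i\pm\gamma_i$, with signs making every term nondecreasing. Then $\psi$ is bounded. Since $\langle\nabla g,\partial_s\gamma\rangle=1$,

$$\partial_s\psi\ge\frac2{\vartheta+t^{-2}}.\tag{12}$$

Take an integrable $e\in F_2$ with $e\ge t^{-2}$ that satisfies (11) for all the functions $\Psi=\psi\circ g$. Where $|\nabla g|\ge4e$, (12) gives $|\nabla\Psi|\ge1$. There we have

$$L\Psi\le-|\nabla\Psi|\,(|\nabla g|-2e)\le-\tfrac12|\nabla g|.\tag{13}$$

The set $g(Z\cap\{|\nabla g|\le4e\})$ is a finite union of points and intervals. On its intersection with each $J$, (12) gives $\partial_s\psi\ge2/(5e)$, so the intervals have length $O(e)$. Cover this set, the partition points and the finite endpoints of the $J$'s by finitely many bands $|s-s_i|<w_0$. Here $s_i\in F_2$, and $w_0$ is a constant multiple of $e$.

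The rest of $g(Z)$ is a finite union of closed intervals $[\alpha,\beta]$, possibly unbounded, each inside some $J$. For one such interval, apply $\psi$ to the truncation of $g_t(\eta(t))$ to $[\alpha,\beta]$. The result is bounded and locally Lipschitz in $t$.

When $g(\eta)\in[\alpha,\beta]$, its derivative is at most $-\frac12|\nabla g|$ almost everywhere, by (13). At other times its derivative is $(\psi(\alpha))'$ or $(\psi(\beta))'$, and these are integrable. So $|\nabla g(\eta)|$ has finite integral over the times spent outside the bands.

**Step 4: the bands.** Apply (11) to $\Psi=(g-s_i)/w_0$ on $\{|\Psi|\le1\}$, obtaining an integrable $e_1\in F_3$. Put $w=w_0+e_1$ and $\zeta=w_0/w$. Both $w$ and $\zeta'$ are integrable.

Let $\Phi$ be $\zeta$ times the truncation of $\Psi(\eta)$ to $[-1,1]$. Outside the band, $|\Phi'|\le|\zeta'|$. Almost everywhere inside it,

$$\Phi'\le|\zeta'|+e_1+|\nabla g|-\frac{|\nabla g|^2}w\le|\zeta'|+e_1+w-|\nabla g|.$$

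Since $\Phi$ is bounded, $|\nabla g(\eta)|$ has finite integral over these times too. By (10), $\eta$ has finite length. ∎

### A.6 Construction of the scale

The next lemma provides a regular majorant that is attained infinitely often, as for Valiron's proximate orders. Prescribing an iterated logarithmic derivative and integrating back is an idea of Sjödin, developed in [ADH23].

**Lemma 6.** *Let $H$ be a maximal Hardy field, and let $r\ge0$ be bounded, continuous and not eventually zero. Suppose $\limsup r/a\in\{0,\infty\}$ for all $a\in H^{>0}$. For every countable Hardy subfield $K\subset H$, there is a germ $\rho$, tame over $K$, with*

$$\limsup r/\rho=1,\qquad\liminf r/\rho=0.$$

*Proof.* **Step 1: a chain of cuts.** Let $B_0=\{a\in H^{>0}:r=o(a)\}$ and $A_0=H\setminus B_0$. The cut $\mathfrak c_0=(A_0,B_0)$ is wide, and $t\in B_0$.

Given a wide cut $\mathfrak c_j=(A_j,B_j)$, the sets $(A_j^{>0})^\dagger$ and $B_j^\dagger$ form a cut of $H$. This cut is invariant under adding integrable elements, because $b/a\to\infty$ for $a\in A_j^{>0}$ and $b\in B_j$. Let $\mathfrak c_{j+1}$ be the image of the positive part of $\mathfrak c_j$ under

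$$D_ja=\varepsilon_j(a/\phi_j)^\dagger,\qquad\varepsilon_j=\pm1,\quad\phi_j\in H^{>0}.$$

If the cut of logarithmic derivatives is narrow, take $\varepsilon_j=\phi_j=1$ and stop at $m=j+1$. Otherwise choose $\varepsilon_j,\phi_j$ to make $\mathfrak c_{j+1}$ wide. Stop at $m=6$ at the latest. At every wide level $j\ge1$, the set $A_j$ contains all integrable elements.

We claim that for consecutive wide levels $j,j+1$ with $j\ge1$, one of the following holds.

- **(i)** $A_j\cap B_{j+1}\ne\emptyset$.
- **(ii)** $\mathfrak c_{j+1}=\mathfrak c_j$, and we can take $\varepsilon_j=1$ and $\phi_j\in A_j$ nonintegrable.

For $b\in B_j$ and $\ell=\int b$, the germ $b/\ell^2$ is integrable. So $D_jb$ and $D_j(b/\ell^2)$ lie on opposite sides of $\mathfrak c_{j+1}$. They differ by $2b/\ell$, and wideness gives $b/\ell\in B_{j+1}$. Thus $B_j\subset B_{j+1}$, and the two cuts coincide if (i) fails.

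Suppose they coincide. If $\varepsilon_j=-1$, then $D_j\phi_j=0$ forces $\phi_j\in B_j$. The element $\phi_j/\int\phi_j$ then lies in $B_j$ and is fixed by $D_j$. This is impossible, since $D_j$ exchanges the sides. So $\varepsilon_j=1$ and $\phi_j\in A_j$.

If $\phi_j$ is integrable, so is $k=\phi_j/(\int_t^\infty\phi_j)^{1/2}$. Then $a=D_jk\in A_j$ is positive and nonintegrable. Replacing $\phi_j$ by $a$ subtracts $D_ja\in A_j^{>0}$ from the image cut, which leaves it unchanged. This proves the claim.

Once (ii) occurs, use the same map at all later levels. Call this the *stationary case*. It includes the *degenerate case* $A_0^{>0}=\emptyset$. There we take all $\phi_j=1$ and $\varepsilon_0=-1$, so that $\mathfrak c_j=(H,\emptyset)$ for $j\ge1$. Outside the degenerate case, both sides of every cut are nonempty.

Enlarge $K$ to a countable real closed Hardy subfield containing the $\phi_j$ and a witness for each instance of (i). If $\mathfrak c_m$ is narrow, also make $K$ closed under $Q\mapsto q_Q$.

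**Step 2: a control system.** Fix a large $t_0$. For a continuous control $w$ on $[t_0,\infty)$, define positive functions $u_0=\rho,u_1,\dots,u_{m-1}$ by

$$u_j^\dagger=\phi_j^\dagger+\varepsilon_ju_{j+1},\qquad u_j(t_0)=1.\tag{14}$$

Here $u_m=\min(w,u_{m-1}/2)$ in the stationary case, and $u_m=w$ otherwise. Solutions are global and depend continuously on $w$ on compact intervals.

In the stationary case, write $\phi=\phi_{m-1}$. For $h\in H$ with $h\ge\phi$, we claim that

$$w\ge h\text{ eventually}\ \Longrightarrow\ u_m\ge h\text{ eventually}.\tag{15}$$

The derivative of $\phi/h$ is integrable, hence $o(\phi)$, so $D_{m-1}h=o(h)$. Consequently $u_{m-1}$ cannot cross $2h$ downward at late times. Nor can it stay below $2h$ forever. If it did, $v=u_{m-1}/\phi$ would solve $v'=\phi v^2/2$ and blow up, because $\int^\infty\phi=\infty$. This proves (15).

Say that a germ $u$ *lies on a side* of $\mathfrak c_j$ if eventually $u\le a$ for some $a\in A_j$, or eventually $u\ge b$ for some $b\in B_j$. The maps $D_j$ put the sides of all the cuts in correspondence. We have the following transfer property.

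> **(T)** If $w$ lies on a side of $\mathfrak c_m$, or $u_j$ lies on a side of $\mathfrak c_j$, then $\rho$ lies on the corresponding side of $\mathfrak c_0$. In the first case, the resulting bound on $\rho$ holds on some $[\tau,\infty)$. It persists for all controls that are close enough to $w$ on $[t_0,\tau]$ and obey the same bound as $w$ afterward.

To prove (T), write the bound on $u_{j+1}$ as $D_jh$. Then $u_j/h$ is monotone, which bounds $u_j$ by a constant multiple of $h$ on the corresponding side. Iterate, starting from (15) or $u_m\le w$ in the stationary case. The argument needs only strict inequalities at the single time $\tau$, which gives persistence.

**Step 3: choosing the control.** Choose nested intervals $I_i=[a_i,b_i]$ around $\mathfrak c_m$ that eventually exclude each element of $K$. In the narrow case, choose them and the $\ell_i$ as for a patchwork. Otherwise take $a_i>0$ and $\ell_i=t$, with $b_i=\infty$ in the degenerate case. Let $h_i$ be the endpoint on the side corresponding to $B_0$, and let $k_i$ be the other endpoint.

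Start with $w=h_1$. By (T), $\rho\ge r$ on some $[t_1,\infty)$, and every stage will preserve this. Stage $i$ starts with a control eventually equal to $h_i$. By (T), we can choose a time $\tau_i\ge i$, after all earlier moves and contacts, such that $r\le\rho/(i+1)$ on $[\tau_i,\infty)$. In the narrow case, also take $\tau_i$ late enough for a patchwork.

We first find a compactly supported move $h_i+\chi(\ell_i)(k_i-h_i)$, after $\tau_i$, that makes $\rho<r$ at some time.

- Outside the degenerate case, switching permanently to $k_i$ would put $\rho$ below an element of $A_0^{>0}$. Then $\rho<r$ at some time, and we switch back afterward.
- In the degenerate case, use $k_i=h_i+\Gamma$ for a large real $\Gamma$. Pick $t^*\ge\tau_i+4$ with $r(t^*)>0$, and let $\chi=1$ on $[\tau_i+1,t^*]$. The functions $u_1,\dots,u_{m-1}$ are increasing and at least $1$. On this interval, $u_{m-1}'=u_{m-1}^2/2$ until $u_{m-1}$ reaches $2\Gamma$, which happens by time $\tau_i+3$. By (14), $\rho(t^*)\to0$ as $\Gamma\to\infty$.

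Now multiply $\chi$ by $s\in[0,1]$. By (T), the set of $s$ for which $\rho>r$ on $[\tau_i,\infty)$ is relatively open. It contains $0$ but not $1$. Adopt the least $s$ outside it. Then $\rho\ge r$, with equality at some time after $\tau_i$.

Finally, move from $h_i$ to $h_{i+1}$. The old and new controls obey the same one-sided bound by $h_{i+1}$. By (T), a sufficiently late move preserves $\rho\ge r$.

The limiting control realizes $\mathfrak c_m$ over $K$. Its solution has $\limsup r/\rho=1$ and $\liminf r/\rho=0$.

**Step 4: sizes of the $u_j$.** The germ $\rho$ lies on neither side of $\mathfrak c_0$. By (T), no $u_j$ lies on a side of its cut. The germ $u_m$ realizes $\mathfrak c_m$ over $K$, using (15) in the stationary case.

If $u_{j+1}$ realizes its cut over $K$, then $u_j/a$ is eventually monotone for each $a\in K^{>0}$. Since $u_j$ lies on neither side, downward induction gives, for all $j<m$,

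$$u_j/a\to\infty\quad(a\in A_j\cap K^{>0}),\qquad u_j/a\to0\quad(a\in B_j\cap K).\tag{16}$$

Taking $a=\phi_j$ shows that $u_{j+1}$ is not integrable.

Moreover, $u_{j+1}=o(u_j)$ whenever $1\le j\le4$ and level $j+1$ is wide. In case (i), this follows from (16). In case (ii), we have $(u_j/u_{j+1})^\dagger=u_{j+1}-u_{j+2}$. Downward induction from $u_6\le u_5/2$ shows that this is eventually at least $u_{j+1}/2$, whose integral diverges.

**Step 5: tameness.** Let $m'=m$ in the narrow case and $m'=5$ otherwise. By (14), a polynomial in $\rho,\dots,\rho^{(4)}$ over $K$ is a polynomial in $u_0,\dots,u_{m'-1}$. Its coefficients lie in $K$, or, in the narrow case, are differential polynomials in $w$. By (9), each nonzero coefficient is asymptotic to an element of $K$.

It suffices to show that

$$\mu=q\prod_{j<m'}u_j^{d_j}\qquad(q\in K^{>0},\ d\in\mathbb Z^{m'}\setminus\{0\})$$

tends to $0$ or $\infty$, since one term of any nonzero polynomial then dominates.

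If only one exponent is nonzero, this follows from (16), because $K$ is real closed. Otherwise let $j$ be the first index with $d_j\ne0$. By Step 4,

$$\mu^\dagger=d_j\varepsilon_ju_{j+1}(1+o(1))+y.$$

Here $y$ is an element of $K$, plus an integer multiple of $w$ in the narrow case. So $y$ is zero or asymptotic to an element of $K$. By (16), one of the two terms is negligible relative to the other. Thus $\mu^\dagger$ eventually has constant sign and absolute value at least $u_{j+1}/2$. Its integral diverges, as required. ∎

### A.7 Proof of Proposition 1

Inverse stereographic projection is semialgebraic and conformal. Applying it changes only the factor $\kappa$, so we may assume that $x$ is bounded. Use $\tau=\int\kappa$ as time. If its range has a finite endpoint $\tau^*$, use $1/(\tau^*-\tau)$ instead. We are then in the setting of Appendix A.5.

Say that a Hardy field *meets* the coordinate $x_i$ if it contains a germ $c_i$ equal to $x_i$ at arbitrarily large times. Choose a maximal Hardy field $H$ that meets as many coordinates as possible, and fix such germs $c_i$.

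A coordinate that is not met realizes a cut over $H$, by continuity. This cut is not narrow. Otherwise Lemma 4, applied to the field generated by the chosen germs, would let us meet one more coordinate. So there is $c_i\in H$ such that $|x_i-c_i|/a$ tends to $0$ or $\infty$ for every $a\in H^{>0}$.

We now have a vector $c\in H^N$, which is bounded because $x$ is. Put $r=|x-c|$. If $r=O(a)$ with $a\in H^{>0}$, then $(x-c)/a$ converges by Lemma 5. By the choice of the $c_i$, every coordinate of the limit is zero. Hence $\limsup r/a\in\{0,\infty\}$ for every $a\in H^{>0}$.

Suppose $r$ is not eventually zero. Apply Lemma 6 with a countable Hardy subfield containing $t$, the $c_i$ and the coefficients defining $M$ and $f$. It gives a tame $\rho$ for which $(x-c)/\rho$ is bounded and does not converge. This contradicts Lemma 5.

Therefore $x=c$ eventually. Since $H$ is real closed and contains $\mathbb R$, every semialgebraic function of $x$ has its germ in $H$. It is thus eventually $C^1$ and monotone, and both properties survive the return to the original time. ∎
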